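\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\EL}{\mathsf{EL}}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\LARGE Empirical Likelihood at Imaginary Multipliers}\\[.3cm]
{\Large Finite-Sample Inference for Nonsmooth Functionals\\ under a Known Second-Moment Bound}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Inference for nonsmooth functionals, such as the value of the best policy, is usually designed for a Gaussian vector and carried to data by a central limit theorem. We replace this approximation by an exact reduction when the scores are i.i.d.\ and their second-moment matrix has a known upper bound. Evaluating the empirical likelihood product at imaginary multipliers maps every bounded statistic of the Gaussian shift experiment to a statistic of a Poisson number of scores. The new statistic has the same mean and no larger variance, under every such distribution and in any dimension. For every functional of the mean, each Gaussian confidence bound of level $1-\alpha>1/2$ then yields a finite-sample bound of the same level, with no larger shortfall quantiles of order $1-\alpha$ or higher. The sample size grows by a factor that depends only on $\alpha$ and tends to one as $\alpha\to0$. A fixed sample size costs an arbitrarily small further fraction of the data and an exponentially small probability. When likelihood ratios to a known distribution lie within $\eta$ of one, we also prove a converse. Poisson sampling and white noise reproduce each other's $k$-valued statistics, with error and relative sample-size cost $O(\sqrt{\eta\log k})$ as $\eta\log k\to0$, and no smoothness is needed. The results cover continuous policy classes. We make no claim of computational efficiency.
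\end{abstract}

\section{Introduction}

Empirical likelihood (EL) aims to provide the inference available in a parametric model without assuming that model~\cite{Owen}. For a functional of a mean vector, the parametric benchmark is the Gaussian shift experiment. Namkoong~\cite{Namkoong} recently developed this comparison for nonsmooth functionals. He showed that the Euclidean profile statistic is asymptotically a squared Mahalanobis distance to a level set, and calibrated it by the distance from a Gaussian vector to a cone.

The geometric half of that argument is deterministic, and the distance involves the scores only through two moments. The calibration half uses a central limit theorem, with the dimension and the distribution held fixed. We ask whether two moments are enough for the second half as well, in finite samples and in any dimension.

\paragraph{Motivating application}
Let $W$ denote covariates and $\delta(W)$ the conditional average treatment effect. The gain from the best policy in a class $\Pi$, relative to treating nobody, is
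\begin{equation}\label{eq:target}
\tau(P)=\sup_{\pi\in\Pi}\E_P[\pi(W)\delta(W)].
\end{equation}
A decision-maker weighing the cost of personalization needs a lower confidence bound $L$ on $\tau(P)$. We call $L$ \emph{honest} at level $1-\alpha$ if $\PP_P(L>\tau(P))\le\alpha$ for every $P$ in the model, and we call $\tau(P)-L$ its \emph{shortfall}. Classes such as threshold rules contain infinitely many policies, and~\cite{Namkoong} leaves them open.

\paragraph{Why is the Gaussian step difficult?}
At ties the optimal value has no regular estimator~\cite{HiranoPorter}, and good procedures are complicated functions of the whole vector of estimates. They optimize over policy mixtures~\cite{Namkoong,PS}, adapt to estimated gaps~\cite{ZF}, or remove bias with polynomials of growing degree~\cite{CaiLow}. Their guarantees are easiest to obtain for Gaussian data. Each then needs its own argument for non-Gaussian scores, and that argument becomes harder as the class grows.

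\paragraph{Limitations of existing approaches}
High-dimensional central limit theorems cover particular events, such as rectangles, under conditions on tails and dimension~\cite{CCKK}. Robust estimators need only two moments, but they are built for particular targets, chiefly the mean itself~\cite{Catoni,LM}. Le Cam equivalence transfers all procedures at once, but it needs smoothness~\cite{Nussbaum} and fails without it~\cite{BrownZhang}.

\subsection{Contributions}

We give one construction that transfers Gaussian procedures for every functional of the mean. It assumes only i.i.d.\ scores and a known upper bound on their second-moment matrix.

The dual form of EL maximizes $\prod_i(1+\ip{t}{X_i})$ over real multipliers $t$. We instead integrate this product over imaginary multipliers. With a Poisson sample size, the resulting transform preserves the mean of every bounded Gaussian statistic and does not increase its variance (Theorem~\ref{thm:reduction}). There is no remainder term and no dependence on the dimension.

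The transform does not preserve positivity, so it does not directly preserve coverage. We therefore take a median of the signed distribution that it assigns to a statistic. This median has tails no heavier than the Gaussian ones, wherever those are at most $\alpha$ (Theorem~\ref{thm:tails}). The price is a factor $K(\alpha)$ in sample size, with $K(\alpha)\to1$ as $\alpha\to0$. The comparison holds at each distribution separately, so adaptivity to ties, gaps and correlations is retained. When the mean is small relative to the noise, optimal inference over the two-moment model matches optimal Gaussian inference up to these sample-size factors (Corollary~\ref{cor:minimax}).

In a sup-norm neighborhood of a known distribution, the comparison runs in both directions (Theorem~\ref{thm:equivalence}). If the neighborhood has radius $o(1/\log n)$, any bounded statistic reported to precision $1/n$ can be reproduced in total variation, at a sample-size factor $1+o(1)$. In this regime the Gaussian experiment determines the attainable coverage and shortfall at a fixed level, for any policy class.

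\section{Related work}

We draw on three lines of research.

\paragraph{Inference on optimal values.}
Fang and Santos~\cite{FangSantos} and Namkoong~\cite{Namkoong} correct the bootstrap for directional differentiability. Luedtke and van der Laan~\cite{LvdL} handle nonunique optima by sequential estimation, and Ponomarev and Semenova~\cite{PS} invert moment-inequality tests. Zrnic and Fithian~\cite{ZF} give a bound on the largest mean that adapts to the gaps when the error distribution, or a tail bound for it, is known. Kim and Ramdas~\cite{KimRamdas} obtain dimension-agnostic inference on the index of the best mean under slightly more than two moments. These works construct particular procedures, whereas we take a Gaussian procedure as input.

\paragraph{Heavy tails and functional estimation.}
Gaussian error rates under weak moment conditions are known for scalar means~\cite{Catoni}, mean vectors~\cite{LM,GHP}, and means indexed by a function class~\cite{BM}. Zhou, Li and Zhang~\cite{ZLZ} use high-order $U$-statistic expansions to estimate certain nonsmooth functionals from non-Gaussian data. On polynomials, our transform produces statistics of that kind. We are not aware of an earlier finite-sample comparison that covers all functionals under two moments.

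\paragraph{Poisson and Gaussian experiments.}
McLeish~\cite{McLeish} used the product $\prod_i(1+\ii tX_i)$ to prove central limit theorems. The closest antecedent of Theorem~\ref{thm:reduction} is the work of Dynkin and Mandelbaum~\cite{DM}, who pair symmetric statistics of a Poisson sample with Wiener integrals through such products; see also~\cite{LastPenrose}. That correspondence is an isometry at one fixed distribution, and it is not our contribution. We show that a single map preserves means and contracts variances over an entire moment class, and that it can be made to preserve tails. The interpolation behind Theorem~\ref{thm:equivalence}(ii) is modeled on hybrid arguments for less-noisy channels~\cite{KM,PW} and channel universality~\cite{DAM}, which compare mutual informations.

\medskip
Section~\ref{sec:framework} constructs the transform, Section~\ref{sec:bounds} applies it to confidence bounds, and Section~\ref{sec:ties} gives the converse. Proofs are in the appendices.

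\section{Score framework and Gaussian reduction}\label{sec:framework}

\subsection{Score regularity}

Let $X_1,X_2,\dots$ be i.i.d.\ scores in $\R^d$ with law $P$, where $1\le d\le\infty$.

\begin{assumption}[Second-moment bound]\label{ass:score}
For every finitely supported $a\in\R^d$, $\ \E_P\ip{a}{X}^2\le\|a\|^2$.
\end{assumption}

The assumption implies that $\theta=\theta(P)=\E_PX$ satisfies $\|\theta\|\le1$. The use of the Euclidean norm is a normalization. If $d<\infty$ and
\begin{equation}\label{eq:envelope}
\E_P(X-\theta_0)(X-\theta_0)^\top\preceq\Sigma
\end{equation}
for known $\theta_0$ and $\Sigma\succ0$, we work with $\Sigma^{-1/2}(X-\theta_0)$. The moment in~\eqref{eq:envelope} is taken about $\theta_0$, which need not be the mean. If the covariance is at most $\Sigma$ and $\|\Sigma^{-1/2}(\theta-\theta_0)\|^2\le\zeta$, then~\eqref{eq:envelope} holds with $(1+\zeta)\Sigma$. Both $\theta_0$ and $\Sigma$ may come from an auxiliary sample. Our conclusions then hold conditionally, on the event that~\eqref{eq:envelope} does.

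\begin{example}[Policy evaluation with an arbitrary class]\label{ex:policy}
Let $A\in\{0,1\}$ be a treatment with known propensity $e(W)$, and let $R$ be the reward. For regressions $\hat r_0,\hat r_1$ fitted on separate data, the score
\[
\Gamma=\hat r_1(W)-\hat r_0(W)+\frac{A(R-\hat r_1(W))}{e(W)}-\frac{(1-A)(R-\hat r_0(W))}{1-e(W)}
\]
satisfies $\E[\Gamma\mid W]=\delta(W)$ under unconfoundedness. Suppose that $W$ has a possibly unknown density $g$ with respect to a known probability measure $\mu$, and that $g(w)\E[\Gamma^2\mid W=w]\le\sigma^2$ for a known $\sigma$.

For an orthonormal basis $(b_j)$ of $L^2(\mu)$, the sequence $X=(\Gamma b_j(W)/\sigma)_j$ satisfies Assumption~\ref{ass:score}. Identifying functions with their coefficients gives $\theta=\delta g/\sigma$. The target~\eqref{eq:target} is then $\sigma\sup_{\pi\in\Pi}\ip{\pi}{\theta}$, for any class of policies with values in $[0,1]$.
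\end{example}

The \emph{Gaussian experiment of size $m$} observes
\[
Y=\theta+m^{-1/2}Z,\qquad Z_j\ \text{i.i.d.}\ N(0,1).
\]
We write $Q_\theta$ for the law of $Y$, and $\E_\theta,\Var_\theta$ for its moments. Randomized Gaussian procedures are covered by appending a score coordinate that is identically zero, so that the corresponding coordinate of $Y$ is pure noise.

A \emph{Poisson sample of size $\lambda$} is $X_1,\dots,X_N$ with an independent $N\sim\mathrm{Poisson}(\lambda)$. Given $n$ observations, the analyst can draw $N$ with $\lambda=(1-\varepsilon)n$, where $0<\varepsilon<1$. The Chernoff bound gives
\begin{equation}\label{eq:poisson}
\PP(N>n)\le e^{-\varepsilon^2n/2}.
\end{equation}

\subsection{Gaussian reduction}

Fix $0<m\le\lambda$. For finitely supported $\omega$, define
\begin{equation}\label{eq:transform}
\EL\bigl[e^{\ii\ip{\omega}{\cdot}}\bigr]
=e^{-\|\omega\|^2/(2m)}\prod_{i=1}^N\Bigl(1+\frac{\ii\ip{\omega}{X_i}}{\lambda}\Bigr).
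\end{equation}

\begin{theorem}[Gaussian reduction]\label{thm:reduction}
Formula~\eqref{eq:transform} extends to a map that assigns to each real $T\in L^4(Q_0)$ a real statistic $\EL[T]$ of the Poisson sample. The map does not depend on $P$. Under every $P$ satisfying Assumption~\ref{ass:score}, it is linear up to null sets, and
\[
\E_P\,\EL[T]=\E_{\theta(P)}T(Y),
\qquad
\Var_P\bigl(\EL[T]\bigr)\le\frac m\lambda\,\Var_{\theta(P)}\bigl(T(Y)\bigr).
\]
In particular, for $m=\lambda$ and every functional $\phi$,
\[
\E_P\bigl(\EL[T]-\phi(\theta)\bigr)^2\le\E_\theta\bigl(T(Y)-\phi(\theta)\bigr)^2.
\]
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{app:reduction}.\medskip

Two moments suffice because each observation enters the product linearly. The mean of the product is exactly $e^{\ii\ip{\omega}{\theta}}$. The inner product of two such products involves only $\theta$ and $M=\E_PXX^\top$. When $M=I$ and $m=\lambda$, the inner products of the statistics~\eqref{eq:transform} coincide with the Gaussian ones. Decreasing $M$ decreases their Gram matrix in the semidefinite order.

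For $d<\infty$ the transform has a closed form. With $G(\theta)=\E_\theta T(Y)$,
\begin{equation}\label{eq:closed}
\EL[T]=\Bigl[\prod_{i=1}^N\bigl(1+\lambda^{-1}\ip{X_i}{\nabla}\bigr)G\Bigr](0).
\end{equation}
For example, $\|Y\|^2-d/m$ becomes $\lambda^{-2}\sum_{i\ne j}\ip{X_i}{X_j}$. The function $G$ is analytic even if $T$ is a maximum or an indicator, which is why nonsmoothness causes no difficulty.

\section{Confidence bounds for nonsmooth functionals}\label{sec:bounds}

\subsection{The signed median}

Let $L=L(Y)$ be any statistic with values in $[-\infty,\infty]$. The function $u\mapsto\EL[\one\{L>u\}]$ is an unbiased estimate of the Gaussian survival function of $L$. It need not be monotone or lie in $[0,1]$. We define the \emph{signed median} as its last crossing of one half:
\[
\widetilde L=\sup\bigl\{u\in\mathbb Q:\ \EL[\one\{L>u\}]\ge\tfrac12\bigr\}.
\]
For $0<\alpha<1/2$, put
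\begin{equation}\label{eq:K}
K(\alpha)=\min_{0<\gamma<1}\ \frac{1+\gamma}{1-\gamma}\,
\max\Bigl\{1,\ \frac{5\alpha^\gamma}{\gamma^2(1/2-\alpha)^2}\Bigr\}.
\end{equation}
With $\ell=\log(1/\alpha)$, the choice $\gamma=3(\log\ell)/\ell$ shows that $K(\alpha)=1+O((\log\ell)/\ell)$ as $\alpha\to0$. The choice $\gamma=0.8$ gives $K(0.05)<32$.

\begin{theorem}[Tail domination]\label{thm:tails}
Let $0<\alpha<1/2$ and $\lambda\ge K(\alpha)m$. For every statistic $L$, every $P$ satisfying Assumption~\ref{ass:score}, and every $x\in\R$,
\begin{align*}
\PP_P(\widetilde L>x)&\le Q_{\theta(P)}(L>x)&&\text{whenever }Q_{\theta(P)}(L>x)\le\alpha,\\
\PP_P(\widetilde L<x)&\le Q_{\theta(P)}(L<x)&&\text{whenever }Q_{\theta(P)}(L<x)\le\alpha.
\end{align*}
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{app:tails}.\medskip

The variance bound controls each threshold $u$ separately, but the last crossing involves all thresholds at once. Taking $\lambda>m$ provides the extra control. By hypercontractivity, a set of Gaussian probability $p$ then has a transform with variance at most $p^{1+\gamma}$ for some $\gamma>0$. This makes a chaining sum over thresholds converge, whatever the range or distribution of $L$.

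The restriction to tails is necessary. Compare $X\equiv0$ with the score that equals $s^{-1/2}$ with probability $s$ and zero otherwise. Take $L=\one\{Y>\sqrt s/2\}$ and $ms=4z_\alpha^2$, where $z_\alpha$ is the upper normal $\alpha$-quantile, so that both Gaussian error probabilities equal $\alpha$. On a sample of zeros the likelihood ratio is $(1-s)^N$. It tends to $e^{-4z_\alpha^2\lambda/m}$ as $m\to\infty$ with $\lambda/m$ fixed. Matching both errors therefore requires $\lambda/m\ge\log\{(1-\alpha)/\alpha\}/(4z_\alpha^2)$ in the limit, and this diverges as $\alpha\uparrow1/2$.

\begin{corollary}[Honest bounds at a fixed sample size]\label{cor:honest}
Let $0<\alpha<1/2$, $\lambda=(1-\varepsilon)n$ and $m=\lambda/K(\alpha)$. Let $\phi$ be any functional on a set $\Theta$, and let $L$ be honest for $\phi$ over $\Theta$ at level $1-\alpha$ in the Gaussian experiment of size $m$. Set $L_n=\widetilde L$ if $N\le n$, and $L_n=-\infty$ otherwise. For every $P$ satisfying Assumption~\ref{ass:score} with mean $\theta\in\Theta$:
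\begin{enumerate}[label=(\roman*)]
\item $\PP_P(L_n>\phi(\theta))\le\alpha$;
\item if $Q_\theta(\phi(\theta)-L>s)\le\beta\le\alpha$, then $\PP_P(\phi(\theta)-L_n>s)\le\beta+e^{-\varepsilon^2n/2}$.
\end{enumerate}
\end{corollary}

This follows from Theorem~\ref{thm:tails} at $x=\phi(\theta)$ and $x=\phi(\theta)-s$, together with~\eqref{eq:poisson}. Upper bounds follow by changing signs, and intervals by treating the two endpoints separately.

\subsection{Optimality}

Fix $\Theta_1\subseteq\Theta\subseteq\{\theta:\|\theta\|^2\le\zeta\}$ with $\zeta<1$. For instance, $\Theta_1$ may be a neighborhood of a tie. Consider all laws satisfying Assumption~\ref{ass:score} with mean in $\Theta$. Let $R_n$ be the minimax mean squared error for $\phi$ from $n$ scores. Let $S_n(\alpha,\beta)$ be the infimum of those $s$ for which some honest level-$(1-\alpha)$ bound has shortfall above $s$ with probability at most $\beta$ whenever $\theta\in\Theta_1$. Write $R_m^G$ and $S_m^G$ for the Gaussian counterparts. Randomized procedures are allowed throughout.

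\begin{corollary}[Minimax comparison]\label{cor:minimax}
For every $\phi$ and $\beta\le\alpha<1/2$,
\[
S^G_{n/(1-\zeta)}(\alpha,\beta)\le S_n(\alpha,\beta),
\qquad
S_n\bigl(\alpha,\beta+e^{-\varepsilon^2n/2}\bigr)\le S^G_{(1-\varepsilon)n/K(\alpha)}(\alpha,\beta).
\]
If $0\le\phi\le1$, then also
\[
R^G_{n/(1-\zeta)}\le R_n\le R^G_{(1-\varepsilon)n}+e^{-\varepsilon^2n/2}.
\]
\end{corollary}
\noindent\emph{Proof.} See Appendix~\ref{app:minimax}.\medskip

The reduction also gives a joint confidence region with the Gaussian leading constant.

\begin{proposition}[Joint confidence region]\label{prop:joint}
Suppose that $d=o(\log(1/\alpha))$ and $\log(1/\alpha)=o(n)$. There is an estimator $\hat\theta$ from $n$ scores such that, uniformly over all laws on $\R^d$ with covariance at most $I$ and arbitrary mean,
\[
\PP_P\Bigl(\|\hat\theta-\theta\|>(1+o(1))\sqrt{2\log(1/\alpha)/n}\Bigr)\le\alpha.
\]
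\end{proposition}
\noindent\emph{Proof.} See Appendix~\ref{app:joint}.\medskip

In this regime, combining one-dimensional intervals loses a factor $\sqrt{2d/(d+1)}$. Gupta, Hopkins and Price~\cite{GHP} showed that this loss can be reduced. Proposition~\ref{prop:joint} removes it.

\subsection{Bounds on the best policy value}

\begin{proposition}[Policy values under two moments]\label{prop:policy}
Let $0<\alpha<1/2$ and $m=(1-\varepsilon)n/K(\alpha)$.
\begin{enumerate}[label=(\roman*)]
\item Let the scores of $J$ policies satisfy~\eqref{eq:envelope}, with $J$ arbitrary. Let $\Delta_J$ be the simplex, and let $c$ be the $(1-\alpha)$-quantile of $\max_{v\in\Delta_J}(v^\top V)_+^2/(v^\top\Sigma v)$ for $V\sim N(0,\Sigma)$. The conclusions of Corollary~\ref{cor:honest} hold for $\max_j\theta_j$ and the simplex bound
\[
L=\max_{v\in\Delta_J}\Bigl\{v^\top Y-\sqrt{c\,v^\top\Sigma v/m}\Bigr\},
\qquad Y\sim N(\theta,\Sigma/m).
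\]
\item In Example~\ref{ex:policy}, suppose $\Pi$ has finite Gaussian width $w(\Pi)=\E\sup_{\pi\in\Pi}\ip{\pi}{Z}$. There is an honest level-$(1-\alpha)$ bound whose shortfall is at most
\[
\sigma\bigl\{w(\Pi)+2\sqrt{2\log(1/\alpha)}\bigr\}/\sqrt m
\]
with probability at least $1-\alpha-e^{-\varepsilon^2n/2}$.
\item In Example~\ref{ex:policy}, let $\mu$ be uniform on $d\ge2$ strata and let $\Pi$ consist of all $2^d$ treatment rules. The optimal value can be estimated with mean squared error at most $C\sigma^2d/(n\log d)$, for a universal $C$.
\end{enumerate}
\end{proposition}
\noindent\emph{Proof.} See Appendix~\ref{app:policy}.\medskip

Part (i) gives a finite-sample version of the simplex bound in~\cite{Namkoong}, calibrated here at a tie among all policies. Corollary~\ref{cor:honest} applies equally to the gap-adaptive bound of~\cite{ZF}. Part (ii) has the order familiar from uniform mean estimation~\cite{BM}. Part (iii) improves on the squared-width rate $\sigma^2d/n$. It shows that the polynomial bias correction of~\cite{CaiLow} needs no moments beyond the second.

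\section{Equivalence near ties}\label{sec:ties}

The lower bounds in Corollary~\ref{cor:minimax} use Gaussian scores, which a trial with binary outcomes cannot produce. We now compare experiments within a given sampling model.

Fix a known law $P_0$ on a standard Borel space and $0<\eta<1$. Let $\mathcal P_\eta$ consist of the laws $(1+h)P_0$ with $\int h\,dP_0=0$ and $|h|\le\eta$. We impose no smoothness on $h$. The \emph{white-noise experiment of size $m$} observes $Y(a)=\ip{a}{h}+m^{-1/2}Z(a)$ for $a\in L^2(P_0)$, where $Z$ is an isonormal Gaussian process.

\begin{theorem}[Two-sided comparison]\label{thm:equivalence}
The following statements hold simultaneously for all laws in $\mathcal P_\eta$.
\begin{enumerate}[label=(\roman*)]
\item For each bounded statistic of white noise of size $\lambda/(1+\eta)$, some statistic of a Poisson sample of size $\lambda$ has the same mean and no larger variance. For each bounded statistic of that Poisson sample, some statistic of white noise of size $\lambda/(1-\eta)$ has the same mean and no larger variance.
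\item Let $q\ge2$ and $\kappa=\{(1+\eta)/(1-\eta)\}^{2q}$. Let $D\in\{1,\dots,k\}$ be a statistic of either experiment at size $\lambda$. There is a randomized statistic $\widetilde D$ of the other experiment at size $\kappa\lambda$ such that
\[
\PP_h(\widetilde D=j)\ge k^{-1/q}\,\PP_h(D=j)\qquad\text{for all $j$ and $h$}.
\]
In particular, the two laws are within total variation distance $(\log k)/q$.
\end{enumerate}
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{app:equivalence}.\medskip

If $k\ge2$ and $\eta\log k\to0$, the choice $q=\sqrt{(\log k)/\eta}$ makes both the distance and $\kappa-1$ of order at most $\sqrt{\eta\log k}$. Poisson concentration gives the same comparison for a fixed sample size $n\to\infty$, with a further error $o(1)$ and factor $1+o(1)$. The limit on $k$ is what distinguishes part (ii) from Le Cam equivalence.

Consider a trial with binary outcomes. Suppose that under $P_0$ treatment has no effect, so all policies tie, and that success probabilities lie in $[c,1-c]$. Changing these probabilities by at most $c\eta$, in any pattern, gives a law in $\mathcal P_\eta$. Clipping a confidence bound to $[-1,1]$ and rounding it down to a multiple of $1/n$ leaves $k=2n+1$ values. Thus, for $\eta=o(1/\log n)$, coverage and the shortfall distribution transfer in both directions, up to the rounding and an error $o(1)$ in probability. This holds for every policy class, at a sample-size factor $1+o(1)$.

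\section{Discussion and conclusion}

Under a known second-moment bound, nonsmooth inference can be designed in the Gaussian experiment and then transferred to the scores. The transfer does not depend on the dimension, the tie pattern or the policy class.

Several limitations remain. Unlike classical EL, the construction does not normalize itself, and a loose second-moment bound gives a loose Gaussian benchmark. Formula~\eqref{eq:closed} involves derivatives of order up to $N$, and we give no efficient algorithm for general $T$. Theorem~\ref{thm:equivalence}(ii) is an existence result. Finally, our bound on $K(\alpha)$ is large at conventional levels, and the best possible factor at a fixed level remains open.

\appendix

\section{Proofs}

We use three standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item If $A$ and $B-A$ are positive semidefinite matrices, so is the matrix with entries $e^{B_{ll'}}-e^{A_{ll'}}$. To see this, write the entries as $e^{A_{ll'}}(e^{(B-A)_{ll'}}-1)$, expand both factors, and apply the Schur product theorem.
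\item On a probability space, an algebra of bounded functions that contains the constants and generates the $\sigma$-field is dense in $L^4$. This follows from the functional monotone class theorem.
\item For $0\le\rho\le1$, let $U_\rho f(z)=\E f(\rho z+\sqrt{1-\rho^2}Z)$. Under the standard Gaussian measure in any dimension, $U_\rho U_{\rho'}=U_{\rho\rho'}$, the operator $U_\rho$ preserves means, and $\Var(U_\rho f)\le\rho^2\Var(f)$. Nelson's inequality~\cite{Nelson} states that $\|U_\rho f\|_2\le\|f\|_{1+\rho^2}$.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:reduction}}\label{app:reduction}

Let $\rho^2=m/\lambda$ and $T_\theta(z)=T(\theta+z/\sqrt m)$. We prove the identity for the mean together with
\begin{equation}\label{eq:strong}
\Var_P\bigl(\EL[T]\bigr)\le\Var\bigl(U_\rho T_\theta(Z)\bigr).
\end{equation}
The stated variance bound then follows from (F3).

First let $T=\sum_lc_le^{\ii\ip{\omega_l}{\cdot}}$ be a real trigonometric polynomial with distinct, finitely supported frequencies. Define $\EL[T]$ by linearity. It is real, because replacing $\omega$ by $-\omega$ conjugates~\eqref{eq:transform}, and $\EL[1]=1$. For any integrable complex $f$, conditioning on $N$ gives
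\begin{equation}\label{eq:pgf}
\E_P\prod_{i=1}^Nf(X_i)=\exp\{\lambda(\E_Pf-1)\}.
\end{equation}
Put $b_l=c_l\exp\{\ii\ip{\omega_l}{\theta}-\|\omega_l\|^2/(2m)\}$. Taking $f=1+\ii\ip{\omega_l}{X}/\lambda$ shows that
\[
\E_P\EL[T]=\sum_lb_l=\E_\theta T(Y).
\]
Next take
\[
f=\Bigl(1+\frac{\ii\ip{\omega_l}{X}}\lambda\Bigr)\Bigl(1-\frac{\ii\ip{\omega_{l'}}{X}}\lambda\Bigr)
=1+\frac{\ii\ip{\omega_l-\omega_{l'}}{X}}\lambda+\frac{\ip{\omega_l}{X}\ip{\omega_{l'}}{X}}{\lambda^2}.
\]
With $M=\E_PXX^\top$, we obtain
\[
\E_P\EL[T]^2
=\sum_{l,l'}b_l\bar b_{l'}\,e^{\omega_l^\top M\omega_{l'}/\lambda}
\le\sum_{l,l'}b_l\bar b_{l'}\,e^{\ip{\omega_l}{\omega_{l'}}/\lambda},
\]
where the inequality uses Assumption~\ref{ass:score} and (F1). On the other hand,
\[
U_\rho T_\theta(z)=\sum_lb_l\exp\bigl\{\ii\ip{\omega_l}{z}/\sqrt\lambda+\|\omega_l\|^2/(2\lambda)\bigr\},
\]
so the last double sum equals $\E(U_\rho T_\theta(Z))^2$. Subtracting the common squared mean proves~\eqref{eq:strong} for trigonometric polynomials.

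We now extend the map in a way that does not depend on $P$. Since $\|\theta\|\le1$, the likelihood ratio $dQ_\theta/dQ_0$ has second moment $e^{m\|\theta\|^2}\le e^m$ under $Q_0$. By Cauchy--Schwarz,
\begin{equation}\label{eq:extend}
\|\EL[T]\|_{L^2(\PP_P)}\le\|T\|_{L^2(Q_\theta)}\le e^{m/4}\|T\|_{L^4(Q_0)}.
\end{equation}
Given $T\in L^4(Q_0)$, use (F2) to choose real trigonometric polynomials with $\|T_r-T\|_{L^4(Q_0)}\le2^{-r}$. Define $\EL[T]=\lim_r\EL[T_r]$ where the limit exists and is finite, and zero elsewhere.

By~\eqref{eq:extend}, the successive differences have summable $L^2$ norms under each $P$. The sequence therefore converges almost surely and in $L^2$ under each $P$, while $T_r\to T$ in $L^2(Q_\theta)$. Linearity, the mean identity and~\eqref{eq:strong} pass to the limit.

Finally, let $d<\infty$. Formula~\eqref{eq:closed} holds for exponentials by differentiation. Each derivative of $G$ at zero is the $Q_0$-integral of $T$ against a polynomial, and so is continuous in $T\in L^4(Q_0)$. Hence~\eqref{eq:closed} holds in general. \qed

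\subsection{Proof of Theorem~\ref{thm:tails}}\label{app:tails}

We need a maximal inequality of Kolmogorov type.

\begin{lemma}\label{lem:maximal}
Let $Q$ be an atomless probability measure. Let $\xi(A)$ be random variables indexed by measurable sets, additive almost surely on each disjoint pair, with $\E\xi(A)^2\le cQ(A)^{1+\gamma}$ for some $\gamma>0$. If $\mathcal A$ is a countable nested family of sets of measure at most $p\le1$, then
\[
\E\sup_{A\in\mathcal A}\xi(A)^2\le5c\,p^{1+\gamma}/\gamma^2.
\]
\end{lemma}

\begin{proof}
The case $p=0$ is immediate. By monotone convergence we may take $\mathcal A$ finite. Since $Q$ is atomless, $\mathcal A$ is contained, up to null sets, in an increasing family $(A_t)_{0\le t\le p}$ with $Q(A_t)=t$.

For $t\in[0,p]$, write $t/p=\sum_{j\ge1}a_j2^{-j}$ with $a_j\in\{0,1\}$, and put $t_j=p\sum_{l\le j}a_l2^{-l}$. Then
\[
\xi(A_t)=\sum_{j\ge1}\xi(A_{t_j}\setminus A_{t_{j-1}})\qquad\text{in }L^2.
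\]
The $j$th term is either zero or the value of $\xi$ on one of $2^{j-1}$ fixed sets of measure $p2^{-j}$. Let $M_j$ be the largest absolute value of $\xi$ on these sets. Then $\max_{A\in\mathcal A}|\xi(A)|\le\sum_jM_j$ almost surely, and
\[
\sum_{j\ge1}\|M_j\|_2
\le\sum_{j\ge1}\bigl\{c\,2^{j-1}(p2^{-j})^{1+\gamma}\bigr\}^{1/2}
=\frac{\sqrt{c\,p^{1+\gamma}}}{\sqrt2\,(2^{\gamma/2}-1)}
\le\frac{\sqrt{2c\,p^{1+\gamma}}}{\gamma\log2}.
\]
The lemma follows because $2/(\log2)^2<5$.
\end{proof}

Let $\gamma$ attain the minimum in~\eqref{eq:K}. Put $r=(1-\gamma)/(1+\gamma)$ and $c=m/(\lambda r)$. The condition $\lambda\ge K(\alpha)m$ says that
\begin{equation}\label{eq:c}
c\le1,\qquad\frac{5c\,\alpha^\gamma}{\gamma^2(1/2-\alpha)^2}\le1.
\end{equation}
Fix $P$ and define $\xi(A)=\EL[\one_A]-Q_\theta(A)$. We have $U_\rho=U_{\sqrt c}U_{\sqrt r}$ and $2/(1+r)=1+\gamma$. Thus~\eqref{eq:strong} and (F3) give
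\begin{equation}\label{eq:increment}
\E_P\xi(A)^2\le c\,\|U_{\sqrt r}(\one_A)_\theta\|_2^2\le c\,Q_\theta(A)^{1+\gamma}.
\end{equation}

\emph{Upper tail.} Suppose $p=Q_\theta(L>x)\le\alpha$. The sets $\{L>u\}$ with rational $u>x$ are nested and have measure at most $p$. If $\widetilde L>x$, one of them satisfies $\xi(\{L>u\})\ge1/2-\alpha$. Lemma~\ref{lem:maximal}, Markov's inequality and~\eqref{eq:c} yield
\[
\PP_P(\widetilde L>x)\le\frac{5c\,p^{1+\gamma}}{\gamma^2(1/2-\alpha)^2}\le p.
\]

\emph{Lower tail.} Suppose $p=Q_\theta(L<x)\le\alpha$, and let $u<x$ be rational. If $\widetilde L<u$, then $\EL[\one\{L>u\}]<1/2$. Since $\EL[1]=1$, this implies $\xi(\{L\le u\})>1/2-\alpha$, outside a null set. By~\eqref{eq:increment} and~\eqref{eq:c},
\[
\PP_P(\widetilde L<u)\le\frac{c\,p^{1+\gamma}}{(1/2-\alpha)^2}\le p.
\]
Letting $u\uparrow x$ completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:minimax}}\label{app:minimax}

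The upper bound on $S_n$ is Corollary~\ref{cor:honest}. For $R_n$, take $m=\lambda=(1-\varepsilon)n$ and any Gaussian estimator $T$ with values in $[0,1]$. Report $\EL[T]$ if $N\le n$, and zero otherwise. Theorem~\ref{thm:reduction} and~\eqref{eq:poisson} give the bound.

For the lower bounds, the law $N(\theta,(1-\zeta)I)$ has second moment $(1-\zeta)I+\theta\theta^\top\preceq I$ whenever $\theta\in\Theta$. The mean of $n$ such scores is the Gaussian experiment of size $n/(1-\zeta)$. The residuals are independent of this mean, and their law does not depend on $\theta$. Every procedure based on these scores is therefore a randomized procedure in that Gaussian experiment. \qed

\subsection{Proof of Proposition~\ref{prop:joint}}\label{app:joint}

First suppose that Assumption~\ref{ass:score} holds, and take $m=\lambda$. Fix $r>0$ and $0<\nu<1$, and let $p=\PP(\chi_d^2>\lambda r^2)$. Partition $\R^d$ into cubes of diameter $\nu r$. Call a cube \emph{inner} if it meets the closed ball of radius $r$ about $\theta$. Inner cubes lie within distance $2r$ of $\theta$, and the unit ball has volume at most $(2\pi e/d)^{d/2}$. Hence there are at most $V=(9/\nu)^d$ inner cubes.

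Let $\hat\theta$ be the center of the first cube $C$, in a fixed enumeration, with $\EL[\one_C]\ge1/(2V)$. If there is none, set $\hat\theta=0$. Theorem~\ref{thm:reduction} gives $\E_P\EL[\one_A]^2\le Q_\theta(A)$ for every $A$.

Applied to the complement of the union of inner cubes, this shows that their transforms sum to at least $1/2$ with probability at least $1-4p$. In that case some inner cube qualifies. Applied to each remaining cube, it shows that the probability that any of them qualifies is at most $4V^2p$. Therefore
\begin{equation}\label{eq:joint}
\PP_P\bigl(\|\hat\theta-\theta\|>(1+\nu)r\bigr)\le8(9/\nu)^{2d}\,\PP(\chi_d^2>\lambda r^2).
\end{equation}

Now suppose only that the covariance is at most $I$, and put $\ell=\log(1/\alpha)$. Since $1\le d=o(\ell)$, we have $\ell\to\infty$. From $n_0=\lceil\sqrt{n\ell}\rceil=o(n)$ observations, the estimator of~\cite{LM} gives a center $\theta_0$ with
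\[
\|\theta_0-\theta\|^2\le\zeta:=C(d+\ell)/n_0=o(1)
\]
with probability at least $1-\alpha/3$. On this event, the remaining scores $(X-\theta_0)/\sqrt{1+\zeta}$ satisfy Assumption~\ref{ass:score}.

By~\eqref{eq:poisson} with $\varepsilon=2\sqrt{\ell/(n-n_0)}$, these scores provide a Poisson sample of size $\lambda=(1-o(1))n$, except with probability at most $\alpha^2\le\alpha/3$. Let $\nu\to0$ so slowly that $d\log(9/\nu)=o(\ell)$. Since $\PP(\chi_d>\sqrt d+\sqrt{2t})\le e^{-t}$, the right side of~\eqref{eq:joint} is at most $\alpha/3$ for some $r=(1+o(1))\sqrt{2\ell/n}$. Undoing the centering and scaling proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:equivalence}}\label{app:equivalence}

Write $O_1,\dots,O_N$ for the Poisson sample. Inner products are in $L^2(P_0)$.

\emph{Part (i).} Let $(b_j)$ be an orthonormal basis of the mean-zero functions. The score $X=(b_j(O))_j/\sqrt{1+\eta}$ satisfies Assumption~\ref{ass:score} and has mean $h/\sqrt{1+\eta}$. Its Gaussian experiment of size $\lambda$ is white noise of size $\lambda/(1+\eta)$, apart from the coordinate $Y(1)$. That coordinate is independent noise and can be averaged out. Theorem~\ref{thm:reduction} gives the first claim.

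For the second claim, let $m=\lambda/(1-\eta)$. Averaging over permutations, we may assume that the statistic is a function of the unordered sample. Consider the products $E_a=\prod_i(1+a(O_i))$ with $-1<a\le0$. Their span is an algebra of bounded functions that contains the constants and generates the $\sigma$-field of the unordered sample. Map $E_a$ to
\[
E_a'=\exp\Bigl\{\lambda\int a\,dP_0+\lambda Y(a)-\frac{\lambda^2\|a\|^2}{2m}\Bigr\}.
\]
By~\eqref{eq:pgf}, both variables have mean $\mu_a=\exp\{\lambda\int a(1+h)\,dP_0\}$, and
\[
\E_hE_aE_b=\mu_a\mu_b\,e^{\lambda\int ab(1+h)\,dP_0},
\qquad
\E_hE_a'E_b'=\mu_a\mu_b\,e^{\lambda(1-\eta)\int ab\,dP_0}.
\]
Since $1+h\ge1-\eta$, fact (F1) shows that the map does not increase the second moment of any linear combination. In particular, it is well defined on the span up to null sets. The likelihood ratio of the Poisson sample has second moment $e^{\lambda\|h\|^2}\le e^\lambda$ under $P_0$. The extension argument following~\eqref{eq:extend} therefore applies and covers all bounded statistics.

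\emph{Part (ii).} We first compare Bayes values. Fix finitely many perturbations $h_r$ and weights $c_{jr}\ge0$, not all zero. Discard any $j$ whose weights all vanish.

On one probability space, take independently a unit-rate Poisson process $N_t$, i.i.d.\ observations $O_i\sim P_0$, and a Brownian motion $(B_s^r)_r$ with covariance matrix $(\ip{h_r}{h_{r'}})$. Put
\[
\Lambda_r(s,t)=e^{B_s^r-s\|h_r\|^2/2}\prod_{i\le N_t}(1+h_r(O_i)),
\qquad
A_j=\sum_rc_{jr}\Lambda_r,
\qquad
v_j(o)=\sum_rc_{jr}\Lambda_rh_r(o).
\]
Here $\Lambda_r(s,t)$ is the likelihood ratio of white noise of size $s$ together with a Poisson sample of size $t$. In this combined experiment,
\[
\mathcal V(s,t):=\sup_D\sum_{j,r}c_{jr}\PP_{h_r}(D=j)=\E\max_jA_j.
\]
Let $f(A)=(\sum_jA_j^q)^{1/q}$ and $\Phi(s,t)=\E f(A)$, so that
\begin{equation}\label{eq:softmax}
\mathcal V\le\Phi\le k^{1/q}\mathcal V.
\end{equation}

Differentiating twice gives
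\[
\nabla^2f(A)[v,v]=\frac{q-1}2\,f(A)^{1-2q}\sum_{j,l}(A_jA_l)^{q-2}(v_jA_l-v_lA_j)^2.
\]
We have $A_j>0$ and $|v_j(o)|\le\eta A_j$. Replacing $A$ by $A+uv$ with $u\in[0,1]$ leaves each difference $v_jA_l-v_lA_j$ unchanged. It multiplies each $A_j$, and also $f(A)$, by a factor in $[1-\eta,1+\eta]$. Since $q\ge2$,
\begin{equation}\label{eq:hessian}
\kappa^{-1}\nabla^2f(A)[v,v]\le\nabla^2f(A+uv)[v,v]\le\kappa\nabla^2f(A)[v,v].
\end{equation}

It\^o's formula and the generator of the Poisson process give
\begin{align*}
\partial_s\Phi&=\frac12\,\E\int\nabla^2f(A)[v(o),v(o)]\,dP_0(o),\\
\partial_t\Phi&=\E\int\{f(A+v(o))-f(A)\}\,dP_0(o)\\
&=\E\int\!\!\int_0^1(1-u)\,\nabla^2f(A+uv(o))[v(o),v(o)]\,du\,dP_0(o).
\end{align*}
The first-order term in the last step vanishes because $\int v\,dP_0=0$. To justify the differentiation, note that $\nabla f$ is bounded and that the integrands are bounded by a constant multiple of $\sum_r\Lambda_r$. These likelihood ratios are continuous in probability and locally bounded in $L^2$. Hence the stochastic integral is a martingale, and both partial derivatives are continuous.

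By~\eqref{eq:hessian}, $\kappa^{-1}\partial_s\Phi\le\partial_t\Phi\le\kappa\,\partial_s\Phi$. Thus $\Phi(\lambda-u,\kappa u)$ and $\Phi(\kappa u,\lambda-u)$ are nondecreasing in $u\in[0,\lambda]$. Together with~\eqref{eq:softmax}, this gives
\begin{equation}\label{eq:bayes}
\mathcal V(0,\kappa\lambda)\ge k^{-1/q}\mathcal V(\lambda,0),
\qquad
\mathcal V(\kappa\lambda,0)\ge k^{-1/q}\mathcal V(0,\lambda).
\end{equation}

It remains to construct $\widetilde D$. The target experiment is dominated by its law at $h=0$. Its randomized rules form a convex, weak$^*$ compact subset of $(L^\infty)^k$, on which each $\PP_h(\widetilde D=j)$ is linear and continuous.

Suppose that no rule satisfies the required inequalities for some finite set of perturbations $h_r$. Separation in finite dimensions then gives weights $c_{jr}\ge0$ with
\[
\sup_{\widetilde D}\sum_{j,r}c_{jr}\PP_{h_r}(\widetilde D=j)
<k^{-1/q}\sum_{j,r}c_{jr}\PP_{h_r}(D=j),
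\]
contradicting~\eqref{eq:bayes}. So every finite subsystem is feasible, and compactness gives one rule that works for all $h$. Its law is within total variation distance $1-k^{-1/q}\le(\log k)/q$ of the law of $D$. \qed

\section{Proofs of policy-specific results}\label{app:policy}

\subsection{Proof of Proposition~\ref{prop:policy}}

\emph{Part (i).} With Gaussian probability at least $1-\alpha$, we have $v^\top(Y-\theta)\le\sqrt{c\,v^\top\Sigma v/m}$ for all $v\in\Delta_J$. On this event, $L\le\max_vv^\top\theta=\max_j\theta_j$. Thus $L$ is honest, and Corollary~\ref{cor:honest} applies after the change of variables following~\eqref{eq:envelope}.

\emph{Part (ii).} Replacing $\Pi$ by a countable subclass that is dense in $L^2(\mu)$ leaves $\tau$ unchanged, and suprema are understood over such a subclass. Let $t=\sqrt{2\log(1/\alpha)}$ and
\[
L=\sigma\sup_{\pi\in\Pi}\ip{\pi}{Y}-\sigma\{w(\Pi)+t\}/\sqrt m.
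\]
Since $\|\pi\|\le1$, Gaussian concentration gives $\PP(\sup_\pi\ip{\pi}{Z}>w(\Pi)+t)\le\alpha$. Hence $L$ is honest.

If $\pi$ has value within $\nu$ of $\tau$, then
\[
\tau-L\le\nu+\sigma\{w(\Pi)+t-\ip{\pi}{Z}\}/\sqrt m,
\qquad
\PP(-\ip{\pi}{Z}>t)\le\alpha.
\]
Let $\nu\downarrow0$ and apply Corollary~\ref{cor:honest} with $\beta=\alpha$.

\emph{Part (iii).} Here we use Gaussian size and Poisson size $n/2$. Write $a_x=\delta(x)g(x)$, so that
\[
\tau=\frac1{2d}\sum_{x=1}^d(a_x+|a_x|)\in[0,\sigma].
\]
The Gaussian experiment observes the $a_x$ with independent errors of variance $2\sigma^2d/n$.

Cai and Low~\cite{CaiLow} prove that, from independent $N(\vartheta_x,1)$ observations, $d^{-1}\sum_x|\vartheta_x|$ can be estimated with mean squared error at most $C/\log d$, uniformly over $\vartheta\in\R^d$. The average of the $a_x$ has an unbiased estimator with variance $2\sigma^2/n$. Rescaling, combining these two estimators and clipping to $[0,\sigma]$ gives a bounded Gaussian estimator $T$ with mean squared error at most $C'\sigma^2d/(n\log d)$.

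Report $\EL[T]$ if $N\le n$, and zero otherwise. By Theorem~\ref{thm:reduction} and~\eqref{eq:poisson}, the mean squared error increases by at most $\sigma^2e^{-n/8}\le8\sigma^2/n$, which is absorbed into the constant. \qed

\end{document}
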